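# Dimensionality estimation from any number of neighbors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kleindessner and von Luxburg showed that the intrinsic dimension of n sample points can be estimated from their directed, unweighted k-nearest neighbor graph. Their theorem requires flat data, a Lipschitz density bounded away from zero, and log n ≪ k ≪ n. We determine, for three classes of distributions, exactly which values of k allow consistent estimation. For arbitrary densities on manifolds the condition is k/n → 0, and k = 1 is enough. For arbitrary densities on connected flat domains it is lim sup k/n < 1. For densities bounded above and below on bounded, smooth, connected domains, every k from 1 to n − 2 works. In the first two cases the error probability is exponentially small in n, and no estimator achieves a faster order of decay.

## 1 INTRODUCTION

We study how to infer the intrinsic dimension of a dataset when only the identities of the k nearest neighbors of each point are known. Kleindessner and von Luxburg (2015) gave two estimators for this task and proved convergence in probability for regular flat data and log n ≪ k ≪ n. For fixed k, Brito et al. (2013) proved limit theorems and consistency for graph statistics on manifolds; limiting frequencies of mutual neighbors had been studied by Schilling (1986) and Henze (1987). For graphs that join points within a given radius, estimators are due to Serra and Mandjes (2017) and Atamanchuk et al. (2023), the latter allowing arbitrary densities on $\mathbb R^d$. When distances are available, Ong et al. (2026) prove consistency on $C^1$ manifolds with densities bounded above and below. With coordinates, the minimax error probability over regular manifolds is $\exp(-\Theta(n\log n))$ (Kim et al., 2019).

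Why should one care about all values of k? Ordinal data usually comes with k already fixed. A survey may ask for the single most similar item, for the more similar half of a collection, or for the few least similar items. Since the neighbors are unordered, we cannot pass to another k afterwards. Moreover, the graph-based results above rely on shrinking neighborhoods, so they say nothing once k is comparable to n.

We prove the following picture. Each condition on k is both sufficient and necessary for its class.

| Data | Condition on k | Error probability |
|---|---|---|
| any density on a manifold or rectifiable set | $k/n\to0$ | $e^{-cn}$ (optimal order) |
| any density on a connected flat domain | $\limsup k/n<1$ | $e^{-cn}$ (optimal order) |
| density bounded above and below on a bounded, smooth, connected domain | $k\le n-2$ | $e^{-c\log^2n}$ |

The first line already covers every distribution and every k in the theorem of Kleindessner and von Luxburg, and there c depends only on the intrinsic dimension. We also show that their own two estimators are consistent on this whole class whenever $k\to\infty$ and $k/n\to0$.

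## 2 THE ESTIMATORS

**Setup and problem statement.** Let $\mathcal D=\{x_1,\dots,x_n\}$ be an i.i.d. sample from a d-dimensional distribution μ on $\mathbb R^D$, where $d\ge1$. The kNN-graph G has an edge $i\to j$ if $x_j$ is one of the k other sample points closest to $x_i$. Ties are broken by the lexicographic order of the points. We observe only the adjacency matrix J of G, and no upper bound on d is known.

We write $B_{\rm SP}(i,s)$ for the set of vertices reachable from i in at most s steps, $B(x,r)$ for a closed Euclidean ball, $\lambda_d$ for Lebesgue measure and $\eta_d=\lambda_d(B(0,1))$. Let $r(y)$ be the $(k+1)$-th smallest of the distances $\|y-x_j\|$. This function is 1-Lipschitz, and $r(x_i)$ is the kNN-radius of $x_i$. As in Kleindessner and von Luxburg (2015), put
$$S(d)=\lambda_d\big(B(0,1)\cap B(u,1)\big)/\eta_d,\qquad \|u\|=1 .$$

### 2.1 Estimator based on Short Cycles

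Consider the normalized counts of mutual edges and directed triangles,
$$L_q=\frac{\operatorname{tr}(J^q)}{nk^{q-1}},\qquad q=2,3 .$$
Inferring the dimension from mutual neighbors follows Brito et al. (2013). The constant $\frac32S(d)$ for triangles is known from graphs with a fixed radius (Dall and Christensen, 2002; Atamanchuk et al., 2023).

For $s\in[0,1]$ let $X_t=N_0+N_1$ and $Y_t=N_0+N_2$, where $N_0,N_1,N_2$ are independent Poisson variables with means $skt$, $(1-s)kt$ and $(1-s)kt$. Define
$$\begin{aligned}L&=L_2,&\Phi_k(s)&=\int_0^\infty P(X_t<k,\,Y_t<k)\,dt&&\text{if }k<10^4,\\ L&=L_3,&\Phi_k(s)&=\tfrac32s&&\text{if }k\ge10^4 .\end{aligned}$$
For example, $\Phi_1(s)=1/(2-s)$. We will see that L is close to $\Phi_k(S(d))$, which leads to
$$E_{\rm CYC}:=\inf\Big\{j\in\mathbb N:\ L\ge\Phi_k\Big(\frac{S(j)+S(j+1)}2\Big)\Big\}.$$

### 2.2 Estimator based on Venn Diagrams

When k is comparable to n, overlap sizes depend on the unknown density. We therefore record only which overlaps are empty. Any s sets $B_{\rm SP}(i_1,1),\dots,B_{\rm SP}(i_s,1)$ assign to each vertex one of $2^s$ membership patterns. Call them a *Venn family* if at least $2^s-1$ patterns occur. With $s^*$ the largest size of a Venn family, let
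$$E_{\rm VENN}:=\max\{1,\ s^*-1\}.$$
Allowing one missing pattern matters: it lets us build such a family from spheres whose normals are almost parallel. For other kinds of ordinal data, one-sided dimension bounds from Carathéodory's and Radon's theorems appear in Anderton et al. (2018) and Lienkaemper (2023).

### 2.3 Estimator based on Farthest Points

Let $m=n-1-k$ be the number of non-neighbors of a vertex, and let Z be the number of vertices with in-degree less than $n-1$. For small m/n these vertices lie in caps of height about $(m/n)^{2/(d+1)}$, the scale familiar from random convex hulls (Bárány and Larman, 1988). We define $E_{\rm FAR}$ as the integer nearest to
$$\frac{2\log(n/m)}{\log(n/Z)}-1,$$
with an arbitrary value if this is undefined.

### 2.4 First Comparison of the Estimators

The estimator $E_{\rm CYC}$ tolerates curvature but needs small neighborhoods. The other two use flatness and cope with large ones. We combine them into one rule without tuning parameters:
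$$E_{\rm ALL}:=\begin{cases}E_{\rm CYC}&\text{if }k\le n/\log n,\\ E_{\rm FAR}&\text{else if }m\le n/\log n,\\ E_{\rm VENN}&\text{otherwise.}\end{cases}$$

## 3 CONSISTENCY

We use three nested **regularity assumptions**.

- **(A1)** μ is d-rectifiable: it has a density with respect to the Hausdorff measure $\mathcal H^d$ on a countable union of d-dimensional $C^1$ submanifolds of $\mathbb R^D$.
- **(A2)** μ has a density f on $\mathbb R^d$, placed isometrically in $\mathbb R^D$. Its support $\mathcal X$ is the closure of a connected open set U.
- **(A3)** In addition to (A2), f is bounded away from 0 and ∞ on $\mathcal X$, and $\mathcal X$ is bounded and is a union of closed balls of one radius $\varrho>0$.

The ball condition holds for bounded domains with $C^2$ boundary. The assumptions of Kleindessner and von Luxburg (2015) imply (A1).

**Main Theorem (Consistency for any number of neighbors)**

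*(a) There is an absolute constant $c_0>0$ with the following property. Under (A1) there exists $\kappa=\kappa(\mu)>0$ such that*
$$P(E_{\rm CYC}\ne d)\le3\exp(-c_0\,200^{-d}\,n)\qquad\text{whenever }1\le k\le\kappa n .$$
*The bound persists if an adversary changes up to $c_02^{-d}nk$ entries of J, keeping all out-degrees at most k.*

*(b) Under (A2), for every $\varepsilon>0$ there exists $c>0$ such that $P(E_{\rm ALL}\neq d)\le e^{-cn}$ for all large n and all $1\le k\le(1-\varepsilon)n$.*

*(c) Under (A3) there exists $c>0$ such that $P(E_{\rm ALL}\ne d)\le e^{-c\log^2n}$ for all large n and all $1\le k\le n-2$.*

The bounds are summable over n and k. So, almost surely, the estimate is eventually exact for all admissible k at once. Section 4 proves the converse statements.

We prepare the proof by a series of lemmas and propositions. The letters c, C denote positive constants that may depend on μ and ε but not on n or k. We use one fact from geometric measure theory (Ambrosio et al., 2000, Theorem 2.83). Under (A1), for μ-almost every x there are a d-dimensional subspace T and a number $\theta\in(0,\infty)$ such that
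$$\rho^{-d}\mu(x+\rho\,\cdot)\to\theta\,\mathcal H^d|_T\quad\text{vaguely as }\rho\to0. \tag{1}$$

**Lemma 1 (Dimensions are well separated)** *We have $S(d)\ge2^{-d}$ and $S(d+1)\le\frac{\sqrt3}2S(d)$. There is an absolute constant $\beta\in(0,1)$ with $\Phi_k'\ge\beta$ on $[0,1]$ for all k.*

*Proof:* The intersection defining S(d) contains a ball of radius 1/2, which gives the first bound. Put $a=\sqrt3/2$. Slicing the ball and then substituting $s=at$ gives
$$S(d)=\frac{\int_0^as^d(1-s^2)^{-1/2}ds}{\int_0^1s^d(1-s^2)^{-1/2}ds}=a^{d+1}\,\mathbb E_d\sqrt{\frac{1-t^2}{1-a^2t^2}},$$
where t has density proportional to $t^d(1-t^2)^{-1/2}$ on $(0,1)$. The square root decreases in t. Passing from d to d+1 reweights by the increasing function t, so the expectation decreases.

For a Poisson variable N, the derivative of $\mathbb Eh(N)$ with respect to the mean is $\mathbb E[h(N+1)-h(N)]$. Applying this to $N_0,N_1,N_2$ yields, for $k<10^4$,
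$$\Phi_k'(s)=\int_0^\infty kt\,P(X_t=Y_t=k-1)\,dt .$$
These finitely many functions are continuous and positive on $[0,1]$. □

**Proposition 2 (The mean of L)** *Assume (A1). If $k/n\to0$, the distance from $\mathbb EL$ to the interval $[\Phi_k(0.96\,S(d)),\,\Phi_k(S(d))]$ tends to 0.*

*Proof:* Passing to subsequences, we may assume that k is constant or tends to infinity, and that $L=L_q$ for a fixed q. Then $\mathbb EL=\mathbb EW$, where $W=(J^q)_{11}/k^{q-1}\in[0,1]$. By dominated convergence it suffices to treat $\mathbb E[W\mid x_1=x]$ for x satisfying (1).

Define ρ by $n\theta\eta_d\rho^d=k$ and rescale by $y\mapsto(y-x)/\rho$. Then
$$\nu_n:=\tfrac nk\,\mu(x+\rho\,\cdot)\to\nu:=\eta_d^{-1}\mathcal H^d|_T ,\tag{2}$$
and
$$\mathbb E[W\mid x_1=x]=(1+o(1))\int p_n\,d\nu_n^{\otimes(q-1)} .$$
Here $p_n$ is the probability of the cycle $1\to\dots\to q\to1$, given the rescaled positions of $x_2,\dots,x_q$.

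An edge from u to v is present if the closed ball $B(u,\|u-v\|)$ contains fewer than k further sample points. It is absent if the open ball contains at least k. Let the rescaled positions converge to distinct points of T whose pairwise distances differ from each other and from 1. This excludes only a null set of limits. The boundaries of the limiting balls are ν-null, so $p_n\to p$, where:

- for constant k, p is the probability of the cycle when the other points form a Poisson process of intensity $k\nu$, by the Poisson limit of multinomial counts;
- for $k\to\infty$, p is the indicator that all distances are less than 1, by Chebyshev's inequality.

Since this holds along every such convergent sequence of positions, the integrals over $B(0,M)^{q-1}$ converge for each M.

The rest of the integral is small. If $r(x_1)\le M\rho/3$, all walks of length two from vertex 1 stay in $B(x,M\rho)$, because r is 1-Lipschitz. By Chebyshev's inequality, $\limsup_n P(r(x_1)>M\rho/3\mid x_1=x)=O(M^{-d})$. Letting $M\to\infty$ gives
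$$\mathbb E[W\mid x_1=x]\to\int p\,d\nu^{\otimes(q-1)}.$$

Let $q=2$ and $t=\|u\|^d$. The balls $B(0,\|u\|)$ and $B(u,\|u\|)$ have ν-mass t, and their intersection has mass $S(d)t$. Hence the limit is $\Phi_k(S(d))$.

Let $q=3$, with points $0,u,v$. Cyclic relabeling followed by translation preserves p and the measure. So we may assume that $\|u\|$ is the longest side, at the cost of a factor 3. Then v lies in the intersection just described, and the limit equals
$$\tfrac32S(d)\int_0^\infty2t\,\bar p(t)\,dt,$$
where $\bar p(t)$ is an average of p over configurations with $\|u\|^d=t$. If $k\to\infty$, then $\bar p(t)=\mathbf 1\{t<1\}$ and the integral is 1.

Now let $k\ge10^4$ be constant. The cycle requires at most $k-2$ Poisson points in $B(0,\|u\|)$. It is guaranteed if each of the three balls of radius $\|u\|$ around $0,u,v$ contains at most $k-2$. Thus
$$1-3P(\Gamma\le t)\le\bar p(t)\le P(\Gamma>t),$$
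where Γ is a gamma variable with shape $k-1$ and rate k. The integral is therefore at most $\mathbb E\Gamma^2\le1$. Restricting it to $t\le1$, and using $\mathbb E\Gamma=1-1/k$ and $\operatorname{Var}\Gamma\le1/k$, shows that it is at least
$$1-6\,\mathbb E(1-\Gamma)_+\ge1-6/k-3/\sqrt k\ge0.96. \qquad\square$$

The next proof combines the cone argument of Stone (1977) with bounded differences, as is customary for nearest neighbor rules (Devroye et al., 1996). An additional localization removes D from the exponent.

**Proposition 3 (L is concentrated)** *Assume (A1) and let $t\in(0,1)$. There is $\kappa>0$ such that for all $k\le\kappa n$*
$$P(|L-\mathbb EL|>5t)\le3\exp\Big(-\frac{nt^2}{162\cdot49^d}\Big).$$

*Proof:* If out-degrees are at most k, an edge lies on at most $qk^{q-2}$ closed walks of length q. So two such graphs that differ in Δ edges satisfy
$$|L(G_1)-L(G_2)|\le3\Delta/(nk).\tag{3}$$

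Say that a set has *cone number* γ if the unit directions between its points can be covered by γ sets of diameter less than 1. Suppose the directions from z to y and to y′ lie in one such set, and $\|y'-z\|\le\|y-z\|$. The angle at z is below 60°, so $\|y-y'\|<\|y-z\|$. Hence each of the γ sets supplies at most k in-neighbors of z. Deleting or inserting a point therefore changes at most $k+2\gamma k\le3\gamma k$ edges of a kNN-graph. (On at most k+1 points we take the complete graph.)

The space $\mathbb R^D$ has a finite cone number $\gamma_D$. A small piece of a d-dimensional $C^1$ manifold has cone number $7^d$: its directions lie within 1/8 of the unit sphere of a d-plane, and that sphere has a 1/3-net of at most $7^d$ points.

Let $\delta=t/(9\gamma_D)$, and choose $0<\alpha\le\delta$ with $2\alpha^\delta\le e^{-1}$. By (A1) and inner regularity, there are finitely many disjoint compact sets $A_j$ of cone number $7^d$ whose union A has $\mu(A)\ge1-\alpha$. Let G′ be the union of the kNN-graphs on the sets $\mathcal D\cap A_j$, with L(G′) normalized by the same n and k. By (3), changing one sample point changes L(G′) by at most $18\cdot7^d/n$. The inequality of McDiarmid (1989) gives
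$$P(|L(G')-\mathbb EL(G')|>t)\le2\exp\big(-nt^2/(162\cdot49^d)\big).$$

To compare G′ with G, let G″ be the kNN-graph on $\mathcal D\cap A$, and let $N=|\mathcal D\setminus A|$. Then G and G″ differ in at most $3\gamma_DkN$ edges. Cover A by M subsets whose diameters are smaller than all distances between different $A_j$. A point in a subset containing more than k sample points has the same out-edges in G′ and G″. There are at most kM other points, so (3) gives
$$|L(G)-L(G')|\le9\gamma_DN/n+6Mk/n .$$
Take $\kappa=t/(6M)$. The right side has mean at most 2t. It exceeds 2t with probability at most $P(N\ge\delta n)\le2^n\alpha^{\delta n}\le e^{-n}$. Combining the estimates proves the claim. □

We now turn to flat data. Ties have probability zero there, so $B_{\rm SP}(i,1)$ consists of the sample points in $B(x_i,r(x_i))$. The next lemma is a classical fact about arrangements of spheres, and we include a short proof.

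**Lemma 4 ($E_{\rm VENN}$ never overestimates)** *For points in $\mathbb R^d$ without ties, $E_{\rm VENN}\le d$.*

*Proof:* Subfamilies of Venn families are Venn families, so suppose there is one of size d+2. Enlarge its balls slightly, keeping the same sample points, so that none lies on a boundary. Write them as $\{p_a\le0\}$ with $p_a(y)=\|y-z_a\|^2-r_a^2$. All sign vectors of $(p_a)$ occur, except possibly one, σ. Choose a point z with sign vector −σ.

The d+3 functions $p_a$ and $\|\cdot-z\|^2$ lie in the (d+2)-dimensional span of $1,y_1,\dots,y_d,\|y\|^2$. Hence
$$\textstyle\sum_a\gamma_ap_a(y)=b\,\|y-z\|^2$$
for some $\gamma\ne0$ and $b\ge0$. Evaluating at z shows that $\gamma_a\sigma_a>0$ for some a. So a sign vector σ′ with $\gamma_a\sigma'_a\le0$ for all a differs from σ, and occurs at some point y. There the left side is negative, a contradiction. □

**Lemma 5 (Geometric argument for $E_{\rm VENN}$)** *For $d\ge2$ there is $c_d\in(0,1)$ with the following property. Let $y\in\mathbb R^d$, let ξ be a unit vector, and let $0<\tau\le s_1<s_2\le3s_1$. Suppose that*

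*(i) $B(y+s_1\xi,\,s_1+\tau)$ contains at most k sample points;*

*(ii) $B(y+s_2\xi,\,s_2-\tau)$ contains more than k sample points;*

*(iii) every point within distance τ of y, or of the segment $[y+s_1\xi,\,y+s_2\xi]$, has a sample point within distance $c_d\tau^2/s_2$.*

*Then $E_{\rm VENN}\ge d$.*

*Proof:* We imitate a fixed arrangement of hyperplanes. For $\zeta=(\zeta',\zeta_d)\in\mathbb R^d$ let
$$\ell_0=\zeta_d,\qquad\ell_a=\zeta_d+\zeta_a\quad(1\le a<d),\qquad\ell_d=\frac1d\sum_{a=0}^{d-1}\ell_a-1 .$$
Each has the form $\ell_a=\zeta_d+\langle u_a,\zeta'\rangle+b_a$ with $\|u_a\|,|b_a|\le1$. Since $\ell_0,\dots,\ell_{d-1}$ are linear coordinates, every sign vector σ other than $(-,\dots,-,+)$ occurs at some point $\zeta^\sigma$. Fix $K=K(d)\ge1$ with $\|\zeta^\sigma\|\le K$ and $|\ell_a(\zeta^\sigma)|\ge1/K$ for all a and σ.

After a similarity, $y=0$, $s_2=1$, and ξ is the last basis vector. Put
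$$\alpha=\frac\tau2,\quad w=\frac\tau{12K^3},\quad h_a=\|(\alpha u_a,1)\|\in[1,2],\quad v_a=\frac{(\alpha u_a,1)}{h_a}.$$
We have $\|v_a-\xi\|\le\alpha$. By (i), (ii) and the Lipschitz property of r,
$$r(s_1v_a)-s_1\ge\alpha,\qquad r(s_2v_a)-s_2\le-\alpha .$$
The intermediate value theorem gives $t_a\in[s_1,s_2]$ with $r(t_av_a)-t_a=\alpha wb_a/h_a$.

Let $z_a=t_av_a$ and $y^\sigma=(w(\zeta^\sigma)',\,\alpha w\zeta^\sigma_d)$. For every point z,
$$0\le\|z_a-z\|-t_a+\langle v_a,z\rangle\le\|z\|^2/(2t_a).$$
Since $t_a\ge1/3$, it follows that
$$\Big|\,r(z_a)-\|z_a-y^\sigma\|-\frac{\alpha w}{h_a}\ell_a(\zeta^\sigma)\Big|\le\frac32K^2w^2=\frac{\tau w}{8K}.$$
The term $\alpha w\ell_a(\zeta^\sigma)/h_a$ has absolute value at least $\tau w/(4K)$. So $r(z_a)-\|z_a-y^\sigma\|$ has sign $\sigma_a$ and absolute value at least $\tau^2/(96K^4)$.

Set $c_d=1/(300K^4)$. All $z_a$ and $y^\sigma$ lie in the region of (iii). Replacing them by nearby sample points changes the last expression by at most $3c_d\tau^2$, which preserves its sign. We obtain a Venn family of size d+1. □

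To verify (iii), we cover its region by finitely many balls of radius $c_d\tau^2/(2s_2)$ centered in the region. We call these *test balls*. It suffices that each contains a sample point.

**Proposition 6 (Venn families exist)** *Let n be large and $k\ge n/\log n$. Under (A2), $P(E_{\rm VENN}\ne d)\le e^{-cn}$ for $k\le(1-\varepsilon)n$. Under (A3), $P(E_{\rm VENN}\ne d)\le e^{-\sqrt n}$ for $k\le n-n/\log n$.*

*Proof:* By Lemma 4 we may assume $d\ge2$, and we need only verify the hypotheses of Lemma 5.

*Case 1: k/n is small.* By Lebesgue's differentiation theorem and Egorov's theorem, there is a set A of positive volume on which f is bounded away from 0 and ∞ and
$$\rho^{-d}\int_{B(y,\rho)}|f-f(y)|\to0\quad\text{uniformly in }y\in A\text{ as }\rho\to0.$$
For $y\in A$ define $\rho_y$ by $nf(y)\eta_d\rho_y^d=k$. Take any ξ, and $s_1=\rho_y/2$, $s_2=3\rho_y/2$, $\tau=\rho_y/4$. As $k/n\to0$, the expected counts in (i) and (ii) are $((3/4)^d+o(1))k$ and $((5/4)^d+o(1))k$. A bounded number of test balls suffices, each with expected count at least ck. All these balls lie in $B(y,3\rho_y)$.

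By a packing argument, there are at least $cn/k$ points $y\in A$ whose balls $B(y,3\rho_y)$ are disjoint. Make the sample size Poisson with mean n. The hypotheses then fail at these points independently, each with probability at most $e^{-ck}$ by Chernoff's bound. They fail everywhere with probability at most $e^{-cn}$. Conditioning on sample size n costs a factor $O(\sqrt n)$. This settles $k\le\kappa'n$ for some $\kappa'>0$.

*Case 2: k/n is close to a fixed $p\in(0,1)$.* Choose $x\in U$ and s with $\mu(B(x,s))=p$. The connected set U has points on both sides of the bounding sphere, so it meets the sphere at some $y_0$. Let $\xi=(x-y_0)/s$ and $x'=x+h\xi$, where $0<h\le s$ and $[x,x']\subset U$.

The ball $B(x',s+h)$ contains $B(x,s)$, and the two are tangent at $y_0$. Since $d\ge2$, their difference has interior points arbitrarily close to $y_0$, and hence positive mass. The shell $B(x,s)\setminus B(x,s-\tau)$ has positive mass for the same reason. For small τ we get
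$$\mu\big(B(x,s-\tau)\big)<p<\mu\big(B(x',s+h-3\tau)\big).\tag{4}$$
These are the balls in (i) and (ii) for
$$y=y_0+2\tau\xi,\qquad s_1=s-2\tau,\qquad s_2=s_1+h.\tag{5}$$
For small τ the test balls are centered in U and have positive mass. By Hoeffding's inequality, the hypotheses hold with probability at least $1-e^{-cn}$ for all k/n in a neighborhood of p. Finitely many such neighborhoods cover $[\kappa',1-\varepsilon]$, which proves the first claim.

*Case 3: (A3) holds and $p=k/n$ satisfies $1/\log n\le1-p\le\varepsilon_0$.* We make Case 2 quantitative. Fix x and $0<h\le\varrho$ with $B(x,2h)\subset\mathcal X$. Let z be a point of $\mathcal X$ farthest from x, and put $R=\|x-z\|$ and $\xi=(x-z)/R$. A ball of radius ϱ in $\mathcal X$ that contains z lies in $B(x,R)$, so it is $B(z+\varrho\xi,\varrho)$.

Choose s with $\mu(B(x,s))=p$ and put $w=R-s$. For a small constant $\varepsilon_0$ we have $w\le h$, and hence $s\ge h$. Also $1-p\le Cw$, so $w\ge c/\log n$. The point $y_0=z+w\xi$ lies on the boundary of $B(x,s)$, and $B(y_0,w)\subset\mathcal X$.

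Let $x'=x+h\xi$. On the sphere with center $x+h\xi/2$ and radius $s+h/2$, take a point z′ at distance w/2 from $y_0$. For every t,
$$\|z'-y_0-t\xi\|^2=t^2+\frac{w^2}4\Big(1-\frac t{s+h/2}\Big).$$
Taking $t=s$ and $t=s+h$ shows that a ball of radius $cw^2$ around z′ lies in $\mathcal X\cap B(x',s+h)\setminus B(x,s)$. Thus
$$\mu(B(x',s+h-3\tau))\ge p+cw^{2d}-C\tau .$$
Let τ be a small constant times $w^{2d}$, and use (5). Both inequalities in (4) then hold with a margin of at least $c\tau^d$. We need at most $C\tau^{-2d}$ test balls, and each lies in $\mathcal X$ and has mass at least $c\tau^{2d}$. Since $\tau\ge(\log n)^{-C}$, Hoeffding's inequality bounds the failure probability by $e^{-\sqrt n}$. Together with the first claim for $\varepsilon=\varepsilon_0$, this proves the second. □

**Proposition 7 (Geometric argument for $E_{\rm FAR}$)** *Under (A3), $P(E_{\rm FAR}\ne d)\le e^{-c\log^2n}$ for large n and $1\le m\le n/\log n$.*

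*Proof:* Let $m'=m+\log^2n$ and $t=C_1(m'/n)^{2/(d+1)}$, with $C_1\ge1$ a large constant. Note that $t\to0$ uniformly in m. Put
$$R(x)=\max_{y\in\mathcal X}\|x-y\|,\qquad F(x)=\{y\in\mathcal X:\|x-y\|>R(x)-t\}.$$
We establish three events. Each concerns at most n counts, which are binomial after conditioning on at most one sample point. Each will follow from Chernoff's bound at a level of at least $m'$, and so fails with probability at most $ne^{-cm'}$.

First, as in Case 3, a ball of radius ϱ in $\mathcal X$ touches the boundary of $B(x,R(x))$ from inside. So F(x) contains an open cap of height t of that ball, and $\mu(F(x))\ge ct^{(d+1)/2}\ge4m'/n$. Our first event is that every $F(x_i)$ contains at least m′ sample points. On it, every non-neighbor of i lies in $F(x_i)$.

Second, the convex hull of $\mathcal X$ lies in $B(x,R(x))$. Hence all sets F(x) lie within distance t of the boundary of the hull, a region of mass at most Ct. Since $nt\ge m'$, we may take as our second event that this region contains at most Cnt sample points. Then $Z\le Cnt$.

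Third, fix $y\in\mathcal X$ and a ball $B(z,\varrho)\subset\mathcal X$ containing it. If $y\in F(x)$ and $v=(x-y)/\|x-y\|$, then
$$\|x-y\|-\langle z-y,v\rangle+\varrho\le\|x-z\|+\varrho\le R(x)<\|x-y\|+t .$$
So $\langle z-y,v\rangle>\varrho-t$, which confines v to an angle $O(\sqrt t)$ around $z-y$. Therefore $\mu\{x:y\in F(x)\}\le Ct^{(d-1)/2}$. Since $nt^{(d-1)/2}\ge m'$, we may take as our third event that each $x_j$ lies in at most $Cnt^{(d-1)/2}$ of the sets $F(x_i)$.

Counting the nm missing edges by their endpoints now gives $nm\le CZnt^{(d-1)/2}$. Altogether $c(m/m')t\le Z/n\le Ct$, that is,
$$\log(n/Z)=\frac2{d+1}\log(n/m)+O\big(1+\log(m'/m)\big).$$
The error term is O(1) if $m\ge\log^2n$ and $O(\log\log n)$ otherwise. In both cases it is $o(\log(n/m))$, uniformly in m. Hence $E_{\rm FAR}=d$. □

**Proof of the Main Theorem:** By Lemma 1,
$$\tfrac12\big(S(d)+S(d+1)\big)<0.94\,S(d),\qquad\tfrac12\big(S(d-1)+S(d)\big)>1.07\,S(d),$$
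the latter for $d\ge2$. So $E_{\rm CYC}=d$ whenever L is within $0.02\,\beta2^{-d}$ of the interval in Proposition 2.

Let $t=\beta2^{-d}/400$. If κ is small enough and $k\le\kappa n$, then $\mathbb EL$ is within t of that interval. By (3), the adversary moves L by at most t if $c_0\le\beta/1200$. Since $7t<0.02\,\beta2^{-d}$, an error requires $|L-\mathbb EL|>5t$ for the original graph. Proposition 3 gives (a), because $4\cdot49<200$.

Part (b) follows from (a) and Proposition 6. Part (c) follows from (a) and Propositions 6 and 7. □

The rescaling (2) also strengthens the guarantee for the two estimators of Kleindessner and von Luxburg (2015),
$$E_{\rm DP}(\{i\})=\log_2\frac{|B_{\rm SP}(i,2)|}{k+1},\qquad E_{\rm CAP}(\{i\})=S^{-1}\Big(\min_{j:\,i\to j}\frac{|B_{\rm SP}(i,1)\cap B_{\rm SP}(j,1)|}{k+1}\Big).$$
Here S is extended to real arguments by the formula in Lemma 1.

**Proposition 8 (Estimates from a single vertex)** *Assume (A1), $k\to\infty$ and $k/n\to0$. For a uniformly random vertex i, both $E_{\rm DP}(\{i\})$ and $E_{\rm CAP}(\{i\})$ converge to d in probability.*

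*Proof:* Condition on $x_i=x$ and rescale as in (2). Give each rescaled sample point mass 1/k. By Chebyshev's inequality this measure converges vaguely to ν in probability, so along subsequences we may assume almost sure convergence.

If rescaled sample points tend to u, their kNN-balls tend to the ball around u of ν-mass 1. That ball meets T in the unit ball around the projection of u. All limits of neighbors of i satisfy $\|u\|\le1$, and every point of $T\cap B(0,1)$ is such a limit. Hence the smallest overlap, divided by k, tends to S(d).

The points of $B_{\rm SP}(i,2)$ eventually lie in any neighborhood of the union of the limiting balls over $\|u\|\le1$. This compact set meets T in $T\cap B(0,2)$. Conversely, finitely many of these balls with centers in T cover $T\cap B(0,2)$ up to arbitrarily small mass. So $|B_{\rm SP}(i,2)|/k\to2^d$. □

## 4 LOWER BOUNDS

For $k=n-1$ the graph is complete and carries no information, so the range in part (c) cannot be enlarged. We now show the same for parts (a) and (b), and that their rate has the optimal order.

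**Theorem 9 (Optimality)** *Let $\mu_1$ be the uniform distribution on $[0,1]$.*

*(a) Let μ and μ′ satisfy (A1) with dimensions $d\ne d'$. There is C such that, for every estimator E based on G and all $1\le k<n$,*
$$P_\mu(E\ne d)+P_{\mu'}(E\ne d')\ge e^{-Cn}.$$

*(b) Let $d\ge2$ and $\limsup k/n>0$. There is a smooth embedding of $[0,1]^d$ into some $\mathbb R^D$ such that no estimator is consistent both for $\mu_1$ and for the image of the uniform distribution.*

*(c) Let $d\ge2$ and $\limsup k/n=1$. There is a d-dimensional μ satisfying (A2) such that no estimator is consistent both for $\mu_1$ and for μ.*

### 4.1 Clustered Samples Look Alike in All Dimensions

*Proof of (a):* Write $n=g(k+1)+a$ with $g\ge1$ and $0\le a\le k$. By (1), there are an integer N and a set A of positive outer measure with the following property. Each $z\in A$ has a unit tangent vector $\xi_z$ such that, for all $\rho\le1/N$,
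$$\mu(B(z,10\rho))\le N\rho^d,\qquad\mu\big(B(z+s\rho\xi_z,\rho/10)\big)\ge\rho^d/N\quad(s=0,1,3).$$
A maximal $10\rho$-separated subset of A has at least $c\rho^{-d}$ points. Taking $\rho^d$ to be a small constant times 1/g, we obtain separated points $z_1,\dots,z_g$.

Partition the vertices into blocks $V_1,\dots,V_{g-1}$ of size k+1 and blocks $P_0,P_1,P_3$ of sizes $a$, $k+1-a$, $a$. Consider the event that each $V_j$ falls in $B(z_j,\rho/10)$ and each $P_s$ falls in $B(z_g+s\rho\xi_{z_g},\rho/10)$. It has probability at least $(c/g)^n$, and on it
$$B_{\rm SP}(i,1)=\begin{cases}V_j,&i\in V_j,\\ P_0\cup P_1,&i\in P_0\cup P_1,\\ P_1\cup P_3,&i\in P_3.\end{cases}$$
So the graph depends only on the partition. Different ordered partitions give disjoint events, and there are at least $n!/(k+1)^n\ge(g/e)^n$ of them. The same construction applies to μ′. Summing over graphs H,
$$\sum_H\min\{P_\mu(G=H),\,P_{\mu'}(G=H)\}\ge(c/e)^n .$$
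The left side is a lower bound for the sum of the two error probabilities. □

### 4.2 Curvature Hides the Dimension from Large Neighborhoods

*Proof of (b):* Suppose $k\ge pn$ infinitely often, with $p>0$, and let $\delta=p/4$. Normalizing a fine smooth partition of unity gives a smooth map χ from [0,1] to unit vectors with nonnegative entries, such that $\langle\chi(s),\chi(s')\rangle=0$ for $|s-s'|\ge\delta$. For $u\in[0,1]^{d-1}$ put $\psi(u)=(1,u)/\|(1,u)\|$, and define
$$\varphi(s,u)=\big(s,\ \delta\,\chi(s)\otimes\psi(u)\big).$$
This is a smooth embedding, since s and then u can be recovered smoothly from it. We have
$$\|\varphi(s,u)-\varphi(s',u')\|^2=(s-s')^2+2\delta^2-2\delta^2\langle\chi(s),\chi(s')\rangle\langle\psi(u),\psi(u')\rangle .$$
This is less than $3\delta^2$ if $|s-s'|<\delta$, and it equals $(s-s')^2+2\delta^2$ otherwise.

With probability tending to 1, every i has at most pn indices j with $|s_i-s_j|<\delta$. In both geometries these come first, and the others are ordered by $|s_i-s_j|$. For $k\ge pn$ the kNN-graphs of $(\varphi(s_i,u_i))_i$ and of $(s_i)_i$ then coincide. □

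### 4.3 Thin Ends Hide the Dimension from Almost Complete Graphs

*Proof of (c):* Pass to a subsequence along which $\delta=\delta_n=\sqrt{(m+1)/n}$ is below 1/12 and decreases strictly to 0. Choose a continuous increasing function ω on [0,1/2] with $0<\omega(b)\le b/10$ for $b>0$, and $\omega(6\delta_n)\le n^{-10}$ along the subsequence.

Let $s_i$ be uniform on [0,1] and $b_i=\min\{s_i,1-s_i\}$. Let $v_i$ be uniform in the centered ball of radius $\omega(b_i)$ in $\mathbb R^{d-1}$. The law of $x_i=(s_i,v_i)$ satisfies (A2). Seen from $x_i$, the other points are ordered by
$$Q_{ij}=(s_i-s_j)^2+\epsilon_{ij},\qquad\epsilon_{ij}=\|v_j\|^2-2\langle v_i,v_j\rangle,\qquad|\epsilon_{ij}|\le\omega(b_j).$$
Setting $\epsilon_{ij}=0$ gives the one-dimensional ordering.

Put $R_i=\max\{s_i,1-s_i\}$. With probability tending to 1, each end interval of length δ contains more than m points. Those at the end far from $s_i$ have $Q_{ij}\ge R_i^2-2.1\delta$. On the other hand, $|s_i-s_j|\le R_i-b_j$ gives $Q_{ij}\le R_i^2-0.4\,b_j$ for all j. So in both orderings the m farthest points have $b_j\le6\delta$, and there $|\epsilon_{ij}|\le n^{-10}$.

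Finally, a union bound shows that with probability $1-O(1/n)$ all distinct i, j, l satisfy
$$|(s_i-s_j)^2-(s_i-s_l)^2|=|s_j-s_l|\,|2s_i-s_j-s_l|\ge n^{-8}.$$
The two orderings then select the same m farthest points, and the two graphs coincide. □

## 5 DISCUSSION

The two growth conditions in the theorem of Kleindessner and von Luxburg (2015) play different roles. The condition k ≫ log n can be dropped altogether. One neighbor per point already gives an exponentially small error probability, and more neighbors cannot improve its order. In particular, no choice of k recovers the $n\log n$ exponent available with coordinates. The condition k = o(n) is exactly what curvature requires. On bounded, smooth, connected flat domains with densities bounded above and below, it too disappears, and every kNN-graph short of the complete one reveals the dimension.

These results concern what the graph determines in large samples. We have not optimized the constants, and exhaustive computation of $E_{\rm VENN}$ takes time $n^{O(d)}$. We do not know whether connectedness is needed in part (c), and we do not claim that the rate there is optimal. Part (a) covers errors in the graph, but noise in the positions of the points is not treated.
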